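# A Rearrangement Theorem for Infinite Products of Sectorial Equilibrium Resolvents, Proximal Mappings, and Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the resolvents of a countable system of equilibrium problems can be ordered so that their infinite product, with each factor used exactly once, converges. In a separable Hilbert space, if the bifunctions satisfy a uniform sector condition at a common solution, we show that a single order gives weak convergence from every starting point. The same holds for proximal mappings with a common fixed point, and for projections onto closed convex sets whose distances from some point are square summable. Under an additional symmetry or compactness assumption, a generic order gives strong convergence. In particular, every sequence of orthogonal projections has a rearrangement whose products converge strongly. Examples show that uniformity, square summability, and separability cannot be dropped.

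## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $P_K$ for the metric projection onto a closed convex set $K$, and $\mathrm{Fix}(T)$ for the set of fixed points of a mapping $T$.

Given bifunctions $F_k:C\times C\to\mathbb R$, $k\in\mathbb N$, the system of equilibrium problems of Combettes and Hirstoaga [1] is to

$$\text{find } x\in C \text{ such that } F_k(x,y)\ge0\quad\text{for all } k\in\mathbb N,\ y\in C. \tag{1.1}$$

Its solution set is $\bigcap_k\mathrm{EP}(F_k)$, where $\mathrm{EP}(F_k)$ is the solution set of the $k$th problem. Convex minimization and monotone variational inequalities are the basic examples [2].

In 2011, Peng, Wu, and Fan [3] combined $M$ such problems with a nonexpansive mapping $S:C\to C$ and a monotone $L$-Lipschitz mapping $A:C\to H$. Let $T_k$ be a resolvent of $F_k$. With resolvent parameters independent of $n$, their scheme starts from $x_0\in H$, $C_1=C$, $x_1=P_Cx_0$ and reads

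$$\begin{aligned}
u_n&=T_M\cdots T_2T_1x_n,\\
y_n&=P_C(u_n-\lambda_nAu_n),\\
w_n&=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\
C_{n+1}&=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.
\end{aligned}\tag{1.2}$$

Since (1.1) is a countable system, one would like to take $M=\infty$ in the first line. In a prescribed order this may be impossible. Let $L_k\subset\mathbb R^2$ be the line through the origin at angle $1+\frac12+\dots+\frac1k$. Since $\prod_k\cos(1/k)>0$, the points

$$P_{L_M}\cdots P_{L_1}(1,0) \tag{1.3}$$

wind forever around a circle of positive radius. On the unit disc, $P_{L_k}$ is a resolvent of $F_k(x,y)=d(y,L_k)-d(x,L_k)$.

The system (1.1), however, has no preferred order. This suggests the following question. *Is there a permutation $\sigma$ of $\mathbb N$ such that*

$$\Theta_\sigma^Mx=T_{\sigma(M)}\cdots T_{\sigma(2)}T_{\sigma(1)}x \tag{1.4}$$

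*converges as $M\to\infty$ for every $x\in H$?*

The classical theorems on infinite products concern finitely many mappings used repeatedly. In 1962, Halperin [4] proved strong convergence of cyclic products of orthogonal projections. In 1965, Bregman [5] obtained weak convergence of cyclic projections onto intersecting convex sets, and Amemiya and Ando [6] obtained it for subspaces in arbitrary order. Norm convergence can fail in these two settings, as shown by Hundal [7] and, building on work of Paszkiewicz, by Kopecká and Müller [8]. Thimm [9] showed that, for finitely many subspaces, most index sequences in the sense of category give norm convergence. The methods of [1] allow countably many bifunctions but return to each infinitely often.

For products in which each factor occurs once, the results known to us keep the order fixed. Kwapień and Mycielski [10] and Haller and Szwarc [11] studied when products of projections onto hyperplanes tend to zero. Ando, Miyamoto, and Ozawa [12] proved strong convergence for decreasing sequences of positive contractions. Rearrangement is a classical subject for series [13, 14], but we have not found the above question in the literature, even for orthogonal projections.

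In this paper, we answer the question affirmatively for consistent systems satisfying a uniform sector condition, a class containing every consistent system of convex minimization problems. We also show that the answer is negative for general monotone systems. No repetition of the factors, order relation between them, or bound on the resolvent parameters is assumed.

Several tools are borrowed. Random permutations were used to produce convergent rearrangements by Garsia [14]. Lemmas 2.5 and 2.6 adapt leave-one-out stability arguments from learning theory [15, 16], which have been applied to random products of projections in [17]. The estimate (2.4) is of quasi-Fejér type [18], and our use of symmetry follows Bruck [19]. The main new ingredient is the scheduling procedure in the proof of Theorem 3.1.

## 2. Preliminaries

We use the customary conditions on a bifunction $F:C\times C\to\mathbb R$ (see [1, 2]), for all $x,y,z\in C$:

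(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The uniform sector condition concerns the whole family:

(A5) there are $v\in\bigcap_k\mathrm{EP}(F_k)$ and $\kappa\ge1$ such that

$$F_k(x,y)+\kappa F_k(y,v)\le0\quad\text{for all } k\in\mathbb N,\ x,y\in C. \tag{2.1}$$

If $F_k(x,y)=h_k(y)-h_k(x)$ and $v$ minimizes every $h_k$ on $C$, then (A5) holds with $\kappa=1$.

It also holds for variational inequalities, $F_k(x,y)=\langle A_kx,y-x\rangle$, which have a common solution $v$ and are angle bounded [20] with a common constant $\beta$. This means that $\langle A_kx-A_kz,z-y\rangle\le\beta\langle A_kx-A_ky,x-y\rangle$ for all $x,y,z\in C$. Indeed,

$$F_k(x,y)\le\beta\langle A_ky-A_kv,y-v\rangle+\langle A_kv,y-v\rangle\le-\max\{1,\beta\}F_k(y,v).$$

Two known facts will be used.

**Lemma 2.1** (See [1, 2]). *Let $F$ satisfy (A1)–(A4), and let $r>0$. For each $x\in H$ there is exactly one point $z=T_r^Fx\in C$ such that $\langle x-z,w-z\rangle\le rF(z,w)$ for all $w\in C$. The resolvent $T_r^F$ is firmly nonexpansive, and $\mathrm{Fix}(T_r^F)=\mathrm{EP}(F)$.*

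**Lemma 2.2** (See [21]). *Let $Z\subset H$ be nonempty. If $\lim_i\|z_i-p\|$ exists for every $p\in Z$ and all weak cluster points of $\{z_i\}$ lie in $Z$, then $\{z_i\}$ converges weakly to a point of $Z$.*

The next definition isolates the properties needed in our proofs.

**Definition 2.3.** A sequence of nonexpansive mappings $T_k:H\to H$ is *admissible* if there are convex functions $\varphi_k:H\to[0,\infty)$, a point $v\in H$, a constant $\kappa\ge1$, and a summable sequence $\varepsilon_k\ge0$ such that, for all $k$ and all $x,p\in H$,

(B1) $\varphi_k(x)\le2\varphi_k(p)+\|x-p\|^2$;

(B2) $\|T_kx-p\|^2\le\|x-p\|^2+2\varphi_k(p)$;

(B3) $\|T_kx-v\|^2+\kappa^{-1}\varphi_k(x)\le\|x-v\|^2+\varepsilon_k$.

It is *symmetric* if, moreover,

(B4) $\varphi_k(2v-x)\le\kappa(\varphi_k(x)+\varepsilon_k)$.

For a proper lower semicontinuous convex function $f:H\to[0,\infty]$, put

$$\operatorname{env}f(x)=\min_w\Big\{f(w)+\tfrac12\|x-w\|^2\Big\},$$

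and let $\operatorname{prox}_fx$ be the minimizer. The function $\operatorname{env}f$ is finite and convex, and $\operatorname{prox}_f$ is nonexpansive.

**Lemma 2.4.** *The following sequences are admissible:*

(i) *$T_k=T_{r_k}^{F_k}$, where $r_k>0$ and $\{F_k\}$ satisfies (A1)–(A5);*

(ii) *$T_k=\operatorname{prox}_{f_k}$, where the $f_k:H\to[0,\infty]$ are proper, lower semicontinuous, and convex, and $\sum_k\operatorname{env}f_k(v)<\infty$ for some $v$.*

*Proof.* In case (i), put $f_k(y)=r_k\sup_{x\in C}F_k(x,y)$ for $y\in C$, and $f_k=\infty$ off $C$. This function is nonnegative by (A1), and convex and lower semicontinuous by (A4). By (A5), $f_k(y)\le-\kappa r_kF_k(y,v)$ on $C$.

In both cases let $\varphi_k=\operatorname{env}f_k$. Then (B1) follows from $\frac12\|x-w\|^2\le\|p-w\|^2+\|x-p\|^2$.

For $z=T_kx$ and any $p,w\in H$, we have

$$\|z-p\|^2=\|x-p\|^2-\|x-z\|^2+2\langle x-z,w-z\rangle+2\langle x-z,p-w\rangle. \tag{2.2}$$

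In both cases $\langle x-z,w-z\rangle\le f_k(w)$. The last term of (2.2) is at most $\|x-z\|^2+\|p-w\|^2$. Minimizing over $w$ gives (B2).

In case (i), take $p=w=v$ in (2.2) and use

$$\langle x-z,v-z\rangle\le r_kF_k(z,v)\le-f_k(z)/\kappa.$$

Since $\varphi_k(x)\le f_k(z)+\frac12\|x-z\|^2$, we obtain (B3) with $\varepsilon_k=0$.

In case (ii), take $p=v$ and use $\langle x-z,w-z\rangle\le f_k(w)-f_k(z)$. Bound the last term of (2.2) by $\frac12\|x-z\|^2+2\|v-w\|^2$. Minimizing over $w$ gives (B3) with $\varepsilon_k=4\varphi_k(v)$ and any $\kappa\ge1$. □

From now on $\{T_k\}$ is admissible. For $I\subset\mathbb N$ write $\varphi_I=\sum_{k\in I}\varphi_k$ and $\varepsilon_I=\sum_{k\in I}\varepsilon_k$, and put

$$D=\{p\in H:\varphi_{\mathbb N}(p)<\infty\}.$$

The set $D$ is convex, and it contains $v$ by (B3). By (B1), each $\varphi_k$ is locally bounded, hence continuous and weakly lower semicontinuous.

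Let $k_1,k_2,\dots$ be distinct indices, and let $z_i=T_{k_i}z_{i-1}$. Put $R^2=\|z_0-v\|^2+\varepsilon_{\mathbb N}$. Summing (B3) and (B2) gives

$$\|z_i-v\|\le R,\qquad\sum_i\varphi_{k_i}(z_{i-1})\le\kappa R^2, \tag{2.3}$$

$$\|z_j-p\|^2\le\|z_i-p\|^2+2\sum_{i<l\le j}\varphi_{k_l}(p)\qquad(i\le j,\ p\in H). \tag{2.4}$$

By (2.4), $\lim_i\|z_i-p\|$ exists for each $p\in D$, and therefore for each $p\in\overline D$.

The next lemma says that a random part of the family, however thin its positive density, determines $\overline D$.

**Lemma 2.5.** *Let $U\subset\mathbb N$ contain each index independently with probability $\theta>0$. Then, almost surely, $\varphi_U(q)=\infty$ for every $q\notin\overline D$.*

*Proof.* Fix $y\in H$ and an integer $\rho\ge1$. For finite $I$, let $p_I$ minimize $G_I(p)=\rho\|p-y\|^2+\varphi_I(p)$. Strong convexity gives

$$G_I(p)\ge G_I(p_I)+\rho\|p-p_I\|^2.$$

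Let $k\notin I$ and $p'=p_{I\cup\{k\}}$. Apply this inequality to $G_I$ at $p'$ and to $G_{I\cup\{k\}}$ at $p_I$, and add. With (B1), we get

$$2\rho\|p_I-p'\|^2\le\varphi_k(p_I)-\varphi_k(p')\le\varphi_k(p')+\|p_I-p'\|^2.$$

Thus $\|p_I-p'\|^2\le\varphi_k(p')$, and (B1) yields

$$\varphi_k(p_I)\le3\varphi_k(p_{I\cup\{k\}}). \tag{2.5}$$

This is trivially true for $k\in I$ as well.

Put $U_N=U\cap[1,N]$. For $k\le N$, the set $U_N\cup\{k\}$ is independent of the event $k\in U$. Hence (2.5) gives

$$\mathbb E\sum_{k\le N}\varphi_k(p_{U_N})\le\frac3\theta\,\mathbb E\,\varphi_{U_N}(p_{U_N})\le\frac3\theta\big(\rho\|v-y\|^2+\varphi_{\mathbb N}(v)\big). \tag{2.6}$$

Also, for every $q\in H$,

$$\|p_{U_N}-y\|^2\le\|q-y\|^2+\varphi_U(q)/\rho. \tag{2.7}$$

Taking $q=v$ shows that $\{p_{U_N}\}$ is bounded.

By (2.6) and Fatou's lemma, almost surely $\sum_{k\le N}\varphi_k(p_{U_N})$ is bounded along a subsequence. Every weak cluster point of that subsequence of $\{p_{U_N}\}$ lies in $D$. So (2.7) implies that, almost surely,

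$$d(y,D)^2\le\|q-y\|^2+\varphi_U(q)/\rho\quad\text{for all }q\in H.$$

Almost surely, this holds simultaneously for all $\rho$ and all $y$ in a countable dense set. If $\varphi_U(q)<\infty$, letting $\rho\to\infty$ and then $y\to q$ gives $q\in\overline D$. □

**Lemma 2.6.** *Let $z_0\in H$, and let $I\subset\mathbb N$ have $N<\infty$ elements. There are an ordering $k_1,\dots,k_N$ of $I$ and an index $m\in\{0,\dots,N\}$ such that the points $z_i=T_{k_i}z_{i-1}$ satisfy*

$$\varphi_I(z_m)\le4\sum_{i=1}^N\varphi_{k_i}(z_{i-1}). \tag{2.8}$$

*Proof.* Choose the ordering uniformly at random. Put $a_m=\mathbb E\,\varphi_{k_{m+1}}(z_m)$ for $0\le m<N$, $a_{-1}=a_N=0$, and $a=\sum_ma_m$. For $j>m$, exchangeability gives $\mathbb E\,\varphi_{k_j}(z_m)=a_m$.

For $j\le m$, let $z'$ be obtained in the same way as $z_m$, but with the $j$th factor omitted. Nonexpansiveness and (B2) with $p=x=z_{j-1}$ give

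$$\|z_m-z'\|^2\le\|z_j-z_{j-1}\|^2\le2\varphi_{k_j}(z_{j-1}).$$

The pair $(z',k_j)$ has the same distribution as $(z_{m-1},k_m)$. So (B1) gives $\mathbb E\,\varphi_{k_j}(z_m)\le2a_{m-1}+2a_{j-1}$. Consequently,

$$\mathbb E\,\varphi_I(z_m)\le(N-m)a_m+2ma_{m-1}+2a.$$

The average of the right side over $m=0,\dots,N$ is at most $4a$. Thus (2.8) holds on average, and hence for some ordering and some $m$. □

## 3. Main Results

We first treat weak convergence and then strong convergence for admissible sequences. Afterwards we specialize to equilibrium problems and projections and examine the assumptions.

**Theorem 3.1.** *Let $\{T_k\}$ be an admissible sequence on a separable real Hilbert space $H$. There is a permutation $\sigma$ of $\mathbb N$ such that, for every $x\in H$, the sequence $\{\Theta_\sigma^Mx\}$ converges weakly to a point of $\overline D$.*

*Proof.* We keep a pool of unused indices and draw from it at random whenever its total residual exceeds $1$. By (2.3), the pool can be drawn from only for a finite total time. The indices that survive then force the orbit weakly towards $\overline D$.

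In Steps 1–4 the starting point $z_0$ is fixed. Let $R$ be as in (2.3), let $K=\kappa R^2$, and let $B$ be the closed ball with center $v$ and radius $R$.

*Step 1. We fix a deadline for each index.*

The weak topology of $B$ is compact and is given by a metric $\varrho$. The set $B\cap\overline D$ is nonempty and weakly closed. Put

$$W_j=\{q\in B:\varrho(q,B\cap\overline D)\ge1/j\}.$$

Let $\xi_1,\xi_2,\dots$ be independent exponential random variables of mean $1$. By Lemma 2.5 with $\theta=e^{-j}$, almost surely

$$\sum_{k>j,\ \xi_k>j}\varphi_k(q)=\infty\quad\text{for all }q\in W_j.$$

The partial sums are increasing and weakly lower semicontinuous, and $W_j$ is weakly compact. So, almost surely, some partial sum exceeds $1$ on all of $W_j$.

We can therefore choose nonrandom integers $N_1<N_2<\cdots$, with $N_j>j$, such that the event

$$\sum_{j<k\le N_j,\ \xi_k>j}\varphi_k(q)>1\quad\text{for all }q\in W_j \tag{3.1}$$

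has probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, almost surely (3.1) holds for all large $j$.

*Step 2. We construct a random permutation.*

We maintain a current point $z$, initially $z_0$, and a finite pool $Q$, initially empty. To *use* an index $k\in Q$ means to replace $z$ by $T_kz$ and to remove $k$ from $Q$. Round $N=1,2,\dots$ consists of the following operations.

(a) Put $N$ into $Q$, with age $0$.

(b) If $N=N_j$ for some $j$ and $j\in Q$, use $j$.

(c) While $\varphi_Q(z)>1$, let all members of $Q$ age at unit speed until the age of some $k\in Q$ reaches $\xi_k$, and use that $k$.

Ages change only in (c), and ties have probability zero. Each round terminates because $Q$ is finite. Let $p_N$ and $Q_N$ be the current point and the pool at the end of round $N$, with $p_0=z_0$ and $Q_0=\emptyset$. Then

$$\varphi_{Q_N}(p_N)\le1. \tag{3.2}$$

Each index $j$ is used exactly once, in round $N_j$ at the latest. Thus the order of use $k_1,k_2,\dots$ is a permutation of $\mathbb N$. Let $z_i=T_{k_i}z_{i-1}$, and let $N(i)$ be the round in which $k_i$ is used. Note that $N(i)\ge i$.

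*Step 3. We show that the total waiting time is finite and that $\|z_i-p_{N(i)-1}\|\to0$, almost surely.*

The index $N$ is unused when $p_{N-1}$ is reached. Appending it to the indices used so far and applying (2.3) gives $\varphi_N(p_{N-1})\le K$. During round $N$ we have $Q\subset Q_{N-1}\cup\{N\}$, so (3.2) gives

$$\varphi_Q(p_{N-1})\le1+K. \tag{3.3}$$

Let $\tau_i$ be the time that elapses between the uses of $k_{i-1}$ and $k_i$, measured from the start when $i=1$. Condition on the first $i-1$ indices and waiting times. These determine $z_{i-1}$, $N(i)$, $p_{N(i)-1}$, the pool $Q$ just before the $i$th use, and whether that use occurs in (b) or (c).

Suppose that it occurs in (c). By lack of memory of the exponential distribution, the remaining lifetimes in $Q$ are conditionally independent exponential variables of mean $1$. So $k_i$ is uniform on $Q$, and $\tau_i$ has conditional mean $1/|Q|$. By (3.3), the conditional mean of $\varphi_{k_i}(p_{N(i)-1})$ is at most $(1+K)/|Q|$. That of $\varphi_{k_i}(z_{i-1})$ exceeds $1/|Q|$, because $\varphi_Q(z_{i-1})>1$.

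If the use occurs in (b), then $\tau_i=0$ and $z_{i-1}=p_{N(i)-1}$. Combining the two cases, we obtain

$$\mathbb E\big[\tau_i+\varphi_{k_i}(p_{N(i)-1})\big]\le(2+K)\,\mathbb E\,\varphi_{k_i}(z_{i-1}).$$

By (2.3), the sum of the right sides is at most $(2+K)K$. Hence, almost surely,

$$\tau:=\sum_i\tau_i<\infty,\qquad\sum_i\varphi_{k_i}(p_{N(i)-1})<\infty. \tag{3.4}$$

Applying (2.4) from the beginning of round $N(i)$, with $p=p_{N(i)-1}$, we conclude that

$$\|z_i-p_{N(i)-1}\|^2\le2\sum_{l:\,N(l)=N(i)}\varphi_{k_l}(p_{N(l)-1})\longrightarrow0. \tag{3.5}$$

*Step 4. We show that $\{z_i\}$ converges weakly to a point of $\overline D$.*

Fix an outcome for which (3.4) holds and (3.1) holds for all large $j$. Take such a $j\ge\tau$, and let $N_j\le N<N_{j+1}$.

Consider an index $k$ with $j<k\le N_j$ and $\xi_k>j$. It has entered the pool by round $N$. It has not been used in (b), because $N_k\ge N_{j+1}>N$. It has not been used in (c), because its age is at most $\tau<\xi_k$. So all these indices belong to $Q_N$.

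Comparing (3.1) with (3.2), we see that $p_N\notin W_j$. Therefore $\varrho(p_N,B\cap\overline D)\to0$. By (3.5), every weak cluster point of $\{z_i\}$ lies in $\overline D$. Lemma 2.2 with $Z=\overline D$ proves the claim.

*Step 5. We obtain one permutation for all starting points.*

Let $\{y^l\}$ be dense in $H$. Choose $\omega_l>0$ with $\sum_l\omega_l=1$ and $\sum_l\omega_l\|y^l\|^2<\infty$. Let $\mathbf H$ be the separable Hilbert space of sequences $\mathbf x=(x^l)$ in $H$ with $\|\mathbf x\|^2=\sum_l\omega_l\|x^l\|^2<\infty$. Put

$$\mathbf T_k\mathbf x=(T_kx^l)_l,\qquad\boldsymbol\varphi_k(\mathbf x)=\sum_l\omega_l\varphi_k(x^l),\qquad\mathbf v=(v,v,\dots).$$

Averaging (B1)–(B3) with the weights $\omega_l$ shows that $\boldsymbol\varphi_k$ is finite and that $\{\mathbf T_k\}$ is admissible. If $\sum_k\boldsymbol\varphi_k(\mathbf x)<\infty$, then every coordinate of $\mathbf x$ lies in $D$.

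Apply Steps 1–4 to the starting point $(y^l)_l$. We obtain a permutation $\sigma$ such that, for every $l$, the sequence $\{\Theta_\sigma^My^l\}$ converges weakly to a point of $\overline D$. All the mappings $\Theta_\sigma^M$ are nonexpansive, so the conclusion extends by density to every $x\in H$. □

The permutations of $\mathbb N$, with the topology of pointwise convergence, form a completely metrizable space. A set of permutations is *residual* if it contains a countable intersection of open dense sets. Such a set is dense by Baire's theorem.

**Theorem 3.2.** *Let $\{T_k\}$ be an admissible sequence on a separable real Hilbert space $H$. Assume one of the following:*

(i) *the ranges of all $T_k$ lie in one set whose bounded subsets are relatively compact;*

(ii) *the sequence is symmetric.*

*Then, for a residual set of permutations $\sigma$, the sequence $\{\Theta_\sigma^Mx\}$ converges strongly to a point of $\overline D$ for every $x\in H$.*

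*Proof.* By separability and nonexpansiveness, it suffices to find a residual set for one fixed $x$. After a translation, $v=0$.

To a finite list of distinct indices we attach its *state* $(y,J)$. Here $y$ is the point reached from $x$ by applying the listed mappings in order, and $J$ is the set of unused indices. Put $\Phi(y,J)=\|y\|^2+\varepsilon_J$. By (B3), appending $k\in J$ lowers $\Phi$ by at least $\varphi_k(y)/\kappa$. Let $\delta(y,J)$ be the supremum of the decrease of $\Phi$ over all finite extensions of the list. It is finite because $\Phi\ge0$.

*Step 1. Every list has an extension for which $\delta$ and $\varepsilon_J$ are both less than a given $\gamma>0$.*

First append enough indices to make $\varepsilon_J<\gamma$. Then append a list whose decrease of $\Phi$ is within less than $\gamma$ of the supremum. The resulting state has $\delta<\gamma$.

*Step 2. For each $\eta>0$, every list has an extension whose state $(y',J')$ satisfies*

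$$\|y'-p\|^2+2\varphi_{J'}(p)<\eta\quad\text{for some }p\in D. \tag{3.6}$$

Let $(y,J)$ be given by Step 1, and put $I_N=J\cap[1,N]$. By Lemma 2.6, some further extension by indices from $I_N$ reaches a point $q_N$ with

$$\varphi_{I_N}(q_N)\le4\kappa\gamma.$$

These points are bounded by (2.3), so a subsequence converges weakly to some $p$. Weak lower semicontinuity gives $\varphi_J(p)\le4\kappa\gamma$. Since $\mathbb N\setminus J$ is finite, $p\in D$.

In case (i), the subsequence converges strongly. If $8\kappa\gamma<\eta$, then (3.6) holds for the list leading to a suitable $q_N$.

In case (ii), apply (2.4) between $y$ and $q_N$ with reference point $-q_N$. Together with (B4), this gives

$$4\|q_N\|^2\le\|y+q_N\|^2+2\varphi_{I_N}(-q_N)\le\|y+q_N\|^2+2\kappa(4\kappa+1)\gamma.$$

We also have $\|y\|^2-\|q_N\|^2\le\delta(y,J)<\gamma$. The parallelogram law now yields

$$\|y-q_N\|^2\le2\gamma+2\kappa(4\kappa+1)\gamma\le12\kappa^2\gamma.$$

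Hence $\|y-p\|^2+2\varphi_J(p)\le20\kappa^2\gamma$. So $(y,J)$ itself satisfies (3.6) when $\gamma$ is small.

*Step 3. We conclude by a category argument.*

Let $\mathcal G_j$ be the set of permutations having an initial segment that satisfies (3.6) with $\eta=1/j$. This set is open, and it is dense by Step 2.

If $\sigma\in\mathcal G_j$, then (2.4) shows that a tail of $\{\Theta_\sigma^Mx\}$ lies in a ball of radius $j^{-1/2}$ centered at a point of $D$. Thus, for $\sigma\in\bigcap_j\mathcal G_j$, the sequence is Cauchy and its limit lies in $\overline D$. □

We now apply the two theorems.

**Corollary 3.3.** *Let $\{F_k\}$ satisfy (A1)–(A5), let $r_k>0$ be arbitrary, and put $T_k=T_{r_k}^{F_k}$. There is a permutation $\sigma$ such that the weak limit*

$$\Theta x=\operatorname*{w-lim}_{M\to\infty}\Theta_\sigma^Mx$$

*exists for every $x\in H$. The mapping $\Theta:H\to C$ is nonexpansive, and $\mathrm{Fix}(\Theta)=\bigcap_k\mathrm{EP}(F_k)$.*

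*A residual set of permutations gives strong convergence for every $x$ in each of the following cases:*

(i) *bounded subsets of $C$ are relatively compact;*

(ii) *$C=2v-C$ and $F_k(2v-x,2v-y)=F_k(x,y)$ for all $k,x,y$.*

*Proof.* The convergence statements follow from Lemma 2.4 and Theorems 3.1 and 3.2. In case (ii), the functions $f_k$ of Lemma 2.4 and their envelopes are even about $v$, which gives (B4).

The mapping $\Theta$ is nonexpansive by weak lower semicontinuity of the norm. For $z\in\bigcap_k\mathrm{EP}(F_k)$, firm nonexpansiveness gives

$$\|\Theta x-z\|^2\le\|x-z\|^2-\Delta(x),\qquad\Delta(x):=\sum_{M\ge1}\|\Theta_\sigma^Mx-\Theta_\sigma^{M-1}x\|^2, \tag{3.7}$$

where $\Theta_\sigma^0x=x$. If $\Theta x=x$, then $\Delta(x)=0$, so every $T_k$ fixes $x$. The converse is clear. □

**Corollary 3.4.** *Let $\{T_k\}$ be one of the following sequences of mappings on $H$:*

(i) *proximal mappings with a common fixed point;*

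(ii) *projections onto closed convex sets $K_k$ with $\sum_kd(v,K_k)^2<\infty$ for some $v\in H$.*

*Then some permutation makes (1.4) converge weakly for every $x$.*

*If $\dim H<\infty$, or if the sets in (ii) are affine subspaces, then a residual set of permutations makes (1.4) converge strongly for every $x$. This applies, in particular, to every sequence of orthogonal projections.*

*Proof.* In case (i), the common fixed point minimizes each underlying function. Normalize the minima to be $0$ and use Lemma 2.4(ii).

In case (ii), use the same lemma with indicator functions. Then $\varphi_k=\frac12d(\cdot,K_k)^2$ and $\varepsilon_k=2d(v,K_k)^2$. If $K_k$ is affine, then

$$d(2v-x,K_k)\le d(x,K_k)+2d(v,K_k),$$

so (B4) holds with $\kappa=2$. Theorems 3.1 and 3.2 finish the proof. □

Following [10], call a sequence of unit vectors $\{a_k\}$ *effective* if the successive products of the projections onto the hyperplanes $a_k^\perp$ converge strongly to $0$. This means that one pass of the Kaczmarz method recovers every vector.

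**Corollary 3.5.** *For a sequence of unit vectors $\{a_k\}$ in $H$, every tail $\{a_k\}_{k\ge m}$ has an effective rearrangement if and only if $\sum_k\langle x,a_k\rangle^2=\infty$ for every $x\ne0$.*

*Proof.* If the series diverges for every $x\neq0$, then $D=\{0\}$ for each tail, and Theorem 3.2(ii) applies.

Otherwise, there are $p\ne0$ and $m$ with $s:=\sum_{k\ge m}\langle p,a_k\rangle^2<\|p\|^2$. By (2.4), in every order of this tail the orbit of $p$ stays within distance $\sqrt s$ of $p$. So it does not tend to $0$. □

The next result shows that (1.2) can be run with $M=\infty$. As usual, $\mathrm{VI}(C,A)$ denotes the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Corollary 3.6.** *Let $\{F_k\}$ and $\Theta$ be as in Corollary 3.3. Let $S:C\to C$ be nonexpansive, let $A:C\to H$ be monotone and $L$-Lipschitz, and suppose that*

$$\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\cap\bigcap_k\mathrm{EP}(F_k)\ne\emptyset.$$

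*If $0<a\le\lambda_n\le b<1/L$ and $0\le\alpha_n\le c<1$, then the sequence $\{x_n\}$ generated by (1.2) with $u_n=\Theta x_n$ converges strongly to $P_\Omega x_0$.*

*Proof.* Let $z\in\Omega$. The extragradient estimate [3, (3.8)], whose proof needs only $u_n\in C$, states that

$$\|w_n-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\big(\|u_n-z\|^2-(1-\lambda_n^2L^2)\|u_n-y_n\|^2\big).$$

With (3.7), it gives

$$\|w_n-z\|^2\le\|x_n-z\|^2-(1-c)\big(\Delta(x_n)+(1-b^2L^2)\|u_n-y_n\|^2\big). \tag{3.8}$$

Thus the closed convex sets $C_n$ contain $\Omega$, and $\|x_n-x_0\|\le\|P_\Omega x_0-x_0\|$.

For $m\ge n$ we have $\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2$. So $\{x_n\}$ converges strongly to some $x^*$. Since $x_{n+1}\in C_{n+1}$, also $w_n\to x^*$.

By (3.8), $\Delta(x_n)\to0$ and $u_n-y_n\to0$. Each term of $\Delta$ is continuous, so $\Delta(x^*)=0$. Hence $x^*$ solves (1.1), and $u_n,y_n\to x^*$.

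Passing to a subsequence along which $\lambda_n\to\lambda>0$, we get $x^*=P_C(x^*-\lambda Ax^*)$, that is, $x^*\in\mathrm{VI}(C,A)$. The definition of $w_n$ then gives $Sx^*=x^*$. So $x^*\in\Omega$, and the bound on $\|x_n-x_0\|$ forces $x^*=P_\Omega x_0$. □

Finally, we show that the assumptions and conclusions are sharp in four respects.

**Proposition 3.7.**

(i) *Let $\kappa_k\ge1$ be any unbounded sequence. There are bifunctions on $\mathbb R^2$ satisfying (A1)–(A4), with common solution $v=0$, which satisfy (2.1) with $\kappa_k$ in place of $\kappa$, and for which (1.4), with $r_k=1$, diverges for every $\sigma$ and every $x\ne0$.*

(ii) *Let $d_k>0$ with $\sum_kd_k^2=\infty$. There are affine hyperplanes $K_k\subset\ell^2$ with $d(0,K_k)\le d_k$ such that the projections $T_k=P_{K_k}$ satisfy $\|\Theta_\sigma^M0\|\to\infty$ for every $\sigma$.*

(iii) *There are closed convex sets in $\ell^2$ containing $0$, and a starting point, for which no order of the projections gives strong convergence.*

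(iv) *On some nonseparable Hilbert space there is a sequence of orthogonal projections for which no order gives weak convergence from every starting point.*

*Proof.* (i) Identify $\mathbb R^2$ with $\mathbb C$. Choose distinct indices $k_j$ with $\kappa_{k_j}\ge j^2$. Put $\zeta_j=j^{-2}+\mathrm i\,j^{-1}$ and $F_{k_j}(x,y)=\langle\zeta_jx,y-x\rangle$, and let all other bifunctions be zero. Then

$$F_{k_j}(x,y)\le|\zeta_j||x||y|-j^{-2}|x|^2\le\tfrac14j^2|\zeta_j|^2|y|^2\le|y|^2\le-\kappa_{k_j}F_{k_j}(y,0).$$

The resolvent of $F_{k_j}$ is multiplication by $(1+\zeta_j)^{-1}$. The product $\prod_j|1+\zeta_j|$ is finite. The arguments of $1+\zeta_j$ are positive, tend to $0$, and have infinite sum. So, in every order, the cluster points of the orbit of $x\ne0$ fill a circle of positive radius.

(ii) We may assume that $d_k\le1$. Put $b_k=(1+\sum_{j\le k}d_j^2)^{1/2}$ and $c_k=d_k/b_k$. Then $b_k\to\infty$, and $\sum_kc_k^2=\infty$ by the Abel–Dini theorem. Writing $x=(x^0,x^1,\dots)$, let

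$$K_k=\{x:x^k=c_k(x^0-b_k)\}.$$

Then $d(0,K_k)\le d_k$.

The projection onto $K_k$ changes only the coordinates $0$ and $k$. In any order, starting from $0$, the $k$th coordinate is therefore still zero when $k$ is used. That step replaces the zeroth coordinate $t$ by $(1-s_k)t+s_kb_k$, where $s_k=c_k^2/(1+c_k^2)$. Since $\sum_ks_k=\infty$ and $b_{\sigma(M)}\to\infty$, the zeroth coordinate tends to infinity.

(iii) Hundal [7] constructed a closed hyperplane and a closed convex cone in $\ell^2$, both containing $0$, with a sequence of alternating projections that does not converge in norm. List each of the two sets infinitely often, and start at a term of that sequence lying in the cone. Projections are idempotent, so every order reproduces a tail of Hundal's sequence, possibly with repeated terms.

(iv) Take the Hilbert direct sum of planes $H_\sigma$, one for each permutation $\sigma$. Let $T_k$ act on $H_\sigma$ as the projection onto the line $L_{\sigma^{-1}(k)}$ from the introduction. In the order $\sigma$, the orbit of $(1,0)\in H_\sigma$ is the divergent sequence (1.3). □

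*Remark 3.8.* The permutations above depend on the family, and our proofs give their existence without a rate of convergence. The limit of a single infinite sweep lies in $\overline D$ but need not solve (1.1), just as one finite sweep need not solve a finite system. Corollary 3.6 recovers a solution by iteration. Under (A5), and with resolvent parameters independent of $n$, it extends [3, Theorem 3.1] to $M=\infty$ in separable spaces.
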